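# A SHORT PROOF OF UNIVERSALITY FOR RANDOM FEATURES UNDER SPIKED COVARIANCE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A universality theorem of Demir and Doğan states that, on spiked Gaussian data, the training and generalization errors of the random feature model depend on the activation only through the joint second moments of features and label. We give a short, self-contained proof. Once the label is appended to the feature vector, both errors can be read from one entry of one resolvent, and a telescoping sum evaluates that entry. The proof needs no smoothness or oddness of the activation, no rate for the matching of moments, and no extra hypothesis for the generalization error. It allows spikes of order $n^\beta$ for every $\beta<1$, instead of $\beta<1/2$. We also recover the equivalence with noisy polynomial models, and show that the errors have limits when the parameters of the data model do.

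## 1 INTRODUCTION

The random feature model (RFM) of Rahimi & Recht (2007) predicts a label from an input $x\in\mathbb R^n$ by $\omega^Ta$. Here $a=\sigma(Fx)$, the matrix $F\in\mathbb R^{k\times n}$ is random, and the activation $\sigma$ acts entrywise. Given $m$ independent samples and a fixed $\lambda>0$, the training error is

$$\mathcal T_\sigma:=\min_{\omega\in\mathbb R^k}\ \frac1m\sum_{i=1}^m(y_i-\omega^Ta_i)^2+\lambda\|\omega\|^2. \tag{1}$$

If $\hat\omega$ is the minimizer, the generalization error is its loss on a fresh sample,

$$\mathcal G_\sigma:=\mathbb E_{(a,y)}(y-\hat\omega^Ta)^2. \tag{2}$$

Demir & Doğan (2024), cited below as [DD], study these errors when $m,n,k$ grow proportionally and

$$x\sim\mathcal N(0,\Omega),\qquad \Omega:=I+\theta\gamma\gamma^T,\qquad y:=\sigma_*\Big(\frac{\xi^Tx}{\sqrt{1+\theta\alpha^2}}\Big),\qquad \alpha:=\gamma^T\xi. \tag{3}$$

Their main theorem says that two activations have asymptotically equal errors if they give nearly the same $\mathbb E[aa^T]$ and $\mathbb E[ay]$. The proof applies Lindeberg's method to smooth test functions of a two-parameter perturbation of (1). It draws on twelve lemmas and a concentration inequality of Louart et al. (2018). Since the loss is quadratic, it is natural to ask:

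*How much of this argument does ridge regression need?*

We show that three short lemmas suffice. Our contributions are these.

1. We prove the universality theorem from textbook inequalities, under weaker assumptions (Theorem 1).
2. We deduce the noisy polynomial equivalence of [DD], without its condition on the input-label correlation (Theorem 2).
3. We prove that the common limits exist when the model parameters converge (Theorem 3). An example shows that some such condition is necessary (Remark 4).

## 2 RELATED WORK

For isotropic inputs, the errors of the RFM were computed by Mei & Montanari (2022). Universality for general losses was proved by Hu & Lu (2023) and Montanari & Saeed (2022). The proof in [DD] adapts that of Hu and Lu, and it is the only earlier proof of the spiked theorem that we know. A revised version of [DD] keeps the same method, together with odd activations and $\beta<1/2$.

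Several resolvent analyses treat nearby settings. Schröder et al. (2024) express the generalization error through second moments, assuming Lipschitz concentration and bounded covariance. Ma & Misiakiewicz (2026) prove a local law assuming bounded covariance and concentration of quadratic forms at the optimal rate. Young et al. (2026) compare resolvent statistics under eighth-moment bounds, and apply the comparison to polynomial features of spiked inputs. These works give quantitative bounds, which we do not. Their hypotheses do not directly cover a diverging spike together with a merely measurable activation.

Our ingredients have known sources. The closest in method is the martingale interpolation of Cheng & Montanari (2024), which trades a multiple of the population covariance for samples, one at a time. Lemma 5 is a version of it with a constant step. Concentration of quadratic forms is the hypothesis used for the Marchenko–Pastur law by Bai & Zhou (2008) and Yaskov (2016). Splitting features by polynomial degree, with hypercontractivity for the low degrees, follows Ghorbani et al. (2021) and Misiakiewicz & Saeed (2024). Lemma 6 is a form of the small-ball method (Koltchinskii & Mendelson, 2015). Obtaining a generalization error as a derivative is standard (Hastie et al., 2022; Hu & Lu, 2023), as is appending the response to the design matrix.

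The simplification comes from how these are combined. Every resolvent bound in the interpolation is deterministic and independent of the spike. As a result, uniform integrability can replace all tail bounds on the features, and no moment bound on the fitted weights is needed.

## 3 PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{L^p}$ for norms of random variables, and $\preceq$ for the semidefinite order. The variable $Z$ is standard normal, and $H_j$ is the $j$-th monic Hermite polynomial. Constants $C$ do not depend on $n$ and may change between lines. Moments of features are conditional on $F$.

To include noisy models, we let an activation carry a fixed noise level $\nu\ge0$, so that

$$a=\sigma(Fx)+\nu\zeta,\qquad \zeta\sim\mathcal N(0,I_k),$$

with $\zeta$ drawn independently for every training and test sample. The ordinary RFM has $\nu=0$.

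**Assumptions.**

- (A.1) The vectors $\gamma,\xi\in\mathbb R^n$ are nonrandom and have unit length.
- (A.2) Inputs follow (3), with $\theta\asymp n^\beta$ for some $\beta\in[0,1)$.
- (A.3) Labels follow (3), with $\sigma_*$ a fixed measurable function of polynomial growth.
- (A.4) As $n\to\infty$, the ratios $n/m$ and $n/k$ tend to limits in $(0,\infty)$.
- (A.5) The rows $f_i$ of $F$ are independent $\mathcal N(0,I_n/(n+\theta))$ vectors, independent of the data.
- (A.6) Each activation is a fixed measurable function of polynomial growth.

**Discussion of Assumptions.** These are the assumptions of [DD] with two restrictions removed: there, $\beta<1/2$ and $\sigma$ is odd. Theorems 1 and 2 use (A.4) only through $m\asymp n\asymp k$. The proof in [DD] uses bounds on derivatives of $\sigma$, which a growth condition does not supply. We never differentiate $\sigma$, so activations such as the sign function are covered.

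**Standard Tools.** Besides Bernstein's inequality, Theorem 1 uses four facts.

- (F.1) *Hermite expansion* (O'Donnell, 2014, Section 11.2). Polynomials are dense in Gaussian $L^2$, and $\mathbb E H_i(Z)H_j(Z')=i!\rho^i\mathbf 1_{i=j}$ for jointly standard normal $Z,Z'$ of correlation $\rho$. Hence, if $g,g'$ are centered and jointly Gaussian with correlation $\rho$, and $r(g)$ is orthogonal to all polynomials in $g$ of degree at most $d$, then
$$|\mathbb E\,r(g)\phi(g')|\le|\rho|^{d+1}\|r(g)\|_{L^2}\|\phi(g')\|_{L^2}.$$
The left side is zero when $\phi$ is a polynomial of degree at most $d$. For such $\phi$ we also have $\mathbb E\phi'(Z)^2\le d\,\mathbb E\phi(Z)^2$, because $H_j'=jH_{j-1}$.
- (F.2) *Hypercontractivity* (Janson, 1997, Chapter 5). A polynomial $P$ of degree at most $d$ in jointly Gaussian variables satisfies $\|P\|_{L^4}\le3^{d/2}\|P\|_{L^2}$.
- (F.3) *Poincaré inequality* (Boucheron et al., 2013, Theorem 3.20). For a Gaussian vector $w$ and a polynomial $P$, $\operatorname{Var}P(w)\le\|\operatorname{Cov}w\|\,\mathbb E\|\nabla P(w)\|^2$.
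- (F.4) *Symmetrization and contraction* (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For independent copies $z_i$ of a random vector $z$ and independent uniform signs $s_i$,
$$\mathbb E\sup_{\|u\|\le1}\Big|\frac1m\sum_{i=1}^m|u^Tz_i|-\mathbb E|u^Tz|\Big|\le4\,\mathbb E\Big\|\frac1m\sum_{i=1}^m s_iz_i\Big\|\le4\sqrt{\frac{\mathbb E\|z\|^2}{m}}.$$

## 4 MAIN RESULTS

Section 4.1 states the universality theorem, and Section 4.2 applies it to noisy polynomial models. Both compare two sequences of errors. Section 4.3 shows when these sequences converge.

### 4.1 UNIVERSALITY UNDER SPIKED DATA

**Theorem 1.** *Assume (A.1)–(A.6). Let $a,\hat a$ be the features of two activations $\sigma,\hat\sigma$, and suppose that*

$$\big\|\mathbb E[aa^T]-\mathbb E[\hat a\hat a^T]\big\|\xrightarrow{\mathbb P}0,\qquad\big\|\mathbb E[ay]-\mathbb E[\hat ay]\big\|\xrightarrow{\mathbb P}0. \tag{4}$$

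*Then*

- *(i) $\mathcal T_\sigma-\mathcal T_{\hat\sigma}\xrightarrow{\mathbb P}0$;*
- *(ii) $\mathcal G_\sigma-\mathcal G_{\hat\sigma}\xrightarrow{\mathbb P}0$.*

*In particular, a limit in probability of either error for one activation is also its limit for the other.*

The complete proof occupies Appendices A and B.

**Proof Approach.** Let $S$ and $\Sigma$ be the empirical and population second-moment matrices of $z=(y,a)$. Let $h(t)$ be the label's diagonal entry of $(S+t\Sigma+\lambda I)^{-1}$. Both errors are functions of $h(0)$ and $h'(0)$. For $t>0$, the term $t\Sigma$ absorbs the spike, and a telescoping sum expresses $h(t)$ through $\Sigma$ alone (Lemma 5). A lower bound on $S+\lambda I$ lets us send $t$ to zero (Lemma 6). The activation enters only through a polynomial approximation (Lemma 7).

Theorem 1 of [DD] also requires the rate $o(1/\operatorname{polylog}k)$ in (4), and two further assumptions, (A.7) and (A.8), for part (ii). None of these is needed for the comparison.

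### 4.2 EQUIVALENT NOISY POLYNOMIAL MODELS

For a noiseless activation $\sigma$, put $\mu_j:=\mathbb E[H_j(Z)\sigma(Z)]$. Let $\hat\sigma_l$ be the polynomial $\sum_{j<l}\mu_jH_j/j!$ with noise level $\big(\mathbb E\sigma(Z)^2-\sum_{j<l}\mu_j^2/j!\big)^{1/2}$.

**Theorem 2.** *Assume (A.1)–(A.6), with $\sigma$ odd and $\beta<1/2$. For every $l\ge2$, the conclusions of Theorem 1 hold for $\sigma$ and $\hat\sigma_l$.*

*Proof.* The polynomial is odd, and the two activations have the same first Hermite coefficient and the same second moment, noise included. Lemma 8 in Appendix C therefore gives (4). ∎

Theorem 2 of [DD] assumes in addition that $\|\eta\|_\infty\le Cn^{-1/l}$, where

$$\eta:=F\Omega\xi/\sqrt{1+\theta\alpha^2}. \tag{5}$$

The coordinates of $\eta$ are centered Gaussians with variance between $1/(n+\theta)$ and $(1+\theta)/(n+\theta)$. For $l=1$ that assumption thus holds with vanishing probability, so nothing is lost by taking $l\ge2$.

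The case $l=2$ is the noisy linear model. It is equivalent to the RFM for every alignment $\alpha$. An asymptotic gap between the two can therefore occur only if $\beta\ge1/2$ or $\sigma$ is not odd.

### 4.3 CONDITIONS FOR A COMMON LIMIT

In [DD], the conclusions are phrased as convergence to common constants. For the generalization error, convergence rests on their assumption (A.8), which concerns

$$\Phi(\tau_1,\tau_2):=\inf_\omega\ \sum_{i=1}^m(y_i-\omega^Ta_i)^2+m\lambda\|\omega\|^2+\tau_1k\,\omega^T\mathbb E[aa^T]\omega+\tau_2k\,\omega^T\mathbb E[ay].$$

**Theorem 3.** *In the setting of Theorem 1, suppose that one of the following holds.*

- *(a) The activation $\sigma$ is odd, $\beta<1/2$, and $\alpha^2$, $\theta$, $\theta\alpha^2$ have limits in $[0,\infty]$.*
- *(b) At each point of a fixed neighborhood of the origin, $\Phi/k$ converges in probability to a constant.*

*Then there are constants $e_{\mathcal T},e_{\mathcal G}\ge0$ such that $\mathcal T_\sigma,\mathcal T_{\hat\sigma}\xrightarrow{\mathbb P}e_{\mathcal T}$ and $\mathcal G_\sigma,\mathcal G_{\hat\sigma}\xrightarrow{\mathbb P}e_{\mathcal G}$.*

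The proof is in Appendix D. Condition (b) is the convergence part of (A.8), with the neighborhood fixed as it is when (A.8) is used in Lemma 10 of [DD]. Under the standing assumptions of [DD], every subsequence has a further subsequence satisfying (a).

**Remark 4.** Part (i) of Theorem 1 in [DD] asserts a limit with no condition of this kind. Taken literally, that assertion is false, because the assumptions allow $\alpha$ to oscillate with $n$. Appendix D gives an example. Theorem 1 holds regardless, and Theorem 3 supplies the limit once the parameters converge.

## 5 CONCLUSION

Universality of random feature ridge regression follows from two qualitative properties of the vector of label and features: its squared linear forms are uniformly integrable, and its quadratic forms obey a weak law of large numbers. Both hold when the Gaussian pre-activations have variances near one and polynomially small correlations. This is why the size of the spike and the regularity of the activation play so small a role. The argument gives no rate of convergence, and it is specific to the squared loss.

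## A PROOF OF UNIVERSALITY

Put $z:=(y,a)$, with coordinates indexed by $0,\dots,k$, and $\Sigma_\sigma:=\mathbb E[zz^T]$. Condition (4) says that $\|\Sigma_\sigma-\Sigma_{\hat\sigma}\|\xrightarrow{\mathbb P}0$.

Appendix B defines a set of admissible feature matrices whose probability tends to one. Every subsequence has a further subsequence along which, almost surely, $F$ is eventually admissible and $\|\Sigma_\sigma-\Sigma_{\hat\sigma}\|\to0$. By conditioning and dominated convergence, it suffices to treat a deterministic sequence $F$ with these two properties.

Let $\Sigma\succeq0$ be any deterministic sequence with $\|\Sigma-\Sigma_\sigma\|\to0$. *The same $\Sigma$ serves for both activations.* We take $n$ large enough that $\|\Sigma-\Sigma_\sigma\|\le1$. Lemma 7 gives the following properties, which are all that we use about $z$.

- (P.0) $\mathbb Ey^2=O(1)$ and $\mathbb E\|z\|^2=O(m)$. Hence $\operatorname{tr}\Sigma=O(m)$.
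- (P.1) For each fixed $A$, $\mathbb E\big((u^Tz)^2-L\big)_+\to0$ as $L\to\infty$, uniformly in $n$ and in $u$ with $u^T(\Sigma+I)u\le A$.
- (P.2) $\mathbb E|z^TNz-\operatorname{tr}(\Sigma N)|=o(m)$, uniformly over symmetric $N$ with $\|N\|\le1$.

**Both errors from one entry.** For $t\ge0$, define

$$S:=\frac1m\sum_{i=1}^mz_iz_i^T,\qquad M(t):=(S+t\Sigma+\lambda I)^{-1},\qquad h(t):=M(t)_{00}.$$

For positive definite $Q$, the minimum of $u^TQu$ subject to $u_0=1$ is $1/(Q^{-1})_{00}$, attained at $Q^{-1}e_0/(Q^{-1})_{00}$. At $u=(1,-\omega)$, the form $u^T(S+\lambda I)u$ equals the objective in (1) plus $\lambda$. Therefore $(1,-\hat\omega)=M(0)e_0/h(0)$, and

$$\mathcal T_\sigma=\frac1{h(0)}-\lambda,\qquad\mathcal G_\sigma=\frac{\big(M(0)\Sigma_\sigma M(0)\big)_{00}}{h(0)^2}=\frac{-h'(0)+o(1)}{h(0)^2}. \tag{6}$$

Testing $\omega=0$ shows that $\lambda\le1/h(0)\le\lambda+\frac1m\sum_iy_i^2=O_{\mathbb P}(1)$.

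**The entry at positive $t$.** The next lemma shows that $h(t)$ is asymptotically a function of $\Sigma$.

**Lemma 5.** *Fix $t>0$. Let $q=q_n\in[0,1]$ be deterministic and satisfy*

$$q=\frac1{1+\operatorname{tr}(\Sigma\bar M)/m}+o(1),\qquad\text{where }\bar M:=\big((t+q)\Sigma+\lambda I\big)^{-1}. \tag{7}$$

*Then $\mathbb E|h(t)-\bar M_{00}|\to0$.*

*Proof.* We pass from $R_0=\bar M$ to $R_m=M(t)$ through

$$R_j:=\Big(\frac1m\sum_{i\le j}z_iz_i^T+\Big(t+q\,\frac{m-j}m\Big)\Sigma+\lambda I\Big)^{-1}.$$

Let $N_j$ be defined like $R_j$ with the term $z_jz_j^T/m$ omitted. It depends only on $z_1,\dots,z_{j-1}$, and we write $\mathbb E_{j-1}$ for expectation given these samples. All estimates below are uniform in $j$.

Since $N_j^{-1}\succeq t\Sigma+\lambda I$, we have the deterministic bounds

$$\|N_j\|\le1/\lambda,\qquad\|N_j^{1/2}\Sigma N_j^{1/2}\|\le1/t,\qquad\|N_j\Sigma N_j\|\le1/(\lambda t). \tag{8}$$

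Now $R_{j-1}^{-1}=N_j^{-1}+q\Sigma/m$ and $R_j^{-1}=N_j^{-1}+z_jz_j^T/m$. A Neumann expansion using (8), and the Sherman–Morrison formula, give

$$R_{j-1}=N_j-\frac qmN_j\Sigma N_j+O(m^{-2}),\qquad R_j=N_j-\frac{q_j}mN_jz_jz_j^TN_j. \tag{9}$$

The error is in operator norm, and we set

$$q_j:=\frac1{1+z_j^TN_jz_j/m},\qquad\bar q_j:=\frac1{1+\operatorname{tr}(\Sigma R_{j-1})/m}.$$

Let $B\succeq0$ be deterministic with $\operatorname{tr}B=O(1)$, and put $X_j:=z_j^TN_jBN_jz_j\ge0$. Then $\mathbb E_{j-1}X_j=\operatorname{tr}(BN_j\Sigma N_j)+o(1)\le C$, so (9) yields

$$m\operatorname{tr}B(R_{j-1}-R_j)=q\,(X_j-\mathbb E_{j-1}X_j)+(q_j-\bar q_j)X_j+(\bar q_j-q)X_j+o(1). \tag{10}$$

Diagonalizing $B$ writes $X_j$ as a convex combination of variables $(u^Tz_j)^2$, where $u=\sqrt{\operatorname{tr}B}\,N_jv$ and $\|v\|=1$. By (8), these vectors satisfy $u^T(\Sigma+I)u\le C$. Property (P.1) and convexity thus give $\mathbb E(X_j-L)_+\le\psi(L)$, where $\psi$ does not depend on $n$ or $j$ and $\psi(L)\to0$ as $L\to\infty$.

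We bound the three terms of (10) in turn.

*First term.* Split $X_j=\min(X_j,L)+(X_j-L)_+$. Martingale differences are orthogonal, so for every $J\le m$,

$$\mathbb E\Big|\frac1m\sum_{j\le J}(X_j-\mathbb E_{j-1}X_j)\Big|\le\frac L{\sqrt m}+2\psi(L).$$

*Second term.* By (8), (9) and (P.0), $\operatorname{tr}\Sigma(N_j-R_{j-1})=O(1)$. The map $s\mapsto1/(1+s)$ is 1-Lipschitz on $[0,\infty)$, so (P.2) gives $\mathbb E|q_j-\bar q_j|=o(1)$. As $|q_j-\bar q_j|\le1$,

$$\mathbb E\big[|q_j-\bar q_j|X_j\big]\le L\cdot o(1)+\psi(L).$$

*Third term.* Put $\Delta_j:=\frac1m\mathbb E|\operatorname{tr}\Sigma(R_j-R_0)|$. The variable $\bar q_j$ depends only on $z_1,\dots,z_{j-1}$, so (7) gives

$$\mathbb E\big[|\bar q_j-q|X_j\big]\le C\,\mathbb E|\bar q_j-q|\le C\Delta_{j-1}+o(1).$$

Sum (10) over $j\le J$, and let $L$ tend to infinity slowly enough with $n$. We obtain

$$\mathbb E|\operatorname{tr}B(R_J-R_0)|\le\varepsilon_n+\frac Cm\sum_{j<J}\Delta_j\qquad(0\le J\le m), \tag{11}$$

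with $\varepsilon_n\to0$. For $B=\Sigma/m$ the left side is $\Delta_J$, and induction gives $\Delta_J\le\varepsilon_n(1+C/m)^J\le e^C\varepsilon_n$. Applying (11) again with $B=e_0e_0^T$ and $J=m$ proves the lemma. ∎

**Sending $t$ to zero.** For this step, the samples must control $\Sigma$ without help from the term $t\Sigma$.

**Lemma 6.** *There is a random variable $K=O_{\mathbb P}(1)$ such that $\Sigma\preceq K(S+\lambda I)$.*

*Proof.* Let $W$ be the supremum in (F.4). By (P.0), $\mathbb EW=O(1)$. By (P.1), there is a constant $L$ such that $\mathbb E((u^Tz)^2-L)_+\le1/2$ whenever $u^T(\Sigma+I)u=1$. Every such $u$ has $\|u\|\le1$. Since $\min(s^2,L)\le\sqrt L\,|s|$,

$$1\le\mathbb E(u^Tz)^2+2\|u\|\le\tfrac12+\sqrt L\,\mathbb E|u^Tz|+2\|u\|\le\tfrac12+\sqrt{L\,u^TSu}+(\sqrt L\,W+2)\|u\|.$$

By Cauchy–Schwarz, $1\le K\,u^T(S+\lambda I)u$ with $K:=4L+4(\sqrt L\,W+2)^2/\lambda$. Homogeneity in $u$ finishes the proof. ∎

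Lemma 6 gives $\|M(t)^{1/2}\Sigma M(t)^{1/2}\|\le K$ for all $t\ge0$. Because $h'=-(M\Sigma M)_{00}$ and $h''=2(M\Sigma M\Sigma M)_{00}$, it follows that $|h'|\le K/\lambda$ and $|h''|\le2K^2/\lambda$. Thus, for $t>0$,

$$|h(0)-h(t)|\le\frac{Kt}\lambda,\qquad\Big|h'(0)-\frac{h(2t)-h(t)}t\Big|\le\frac{4K^2t}\lambda. \tag{12}$$

**Proof of Theorem 1.** Define $\hat h$ from $\hat\sigma$ with the same $\Sigma$. For each $t>0$, equation (7) has an exact solution $q\in[0,1]$ by the intermediate value theorem. Lemma 5 applies to both activations with this $q$, so $h(t)-\hat h(t)\xrightarrow{\mathbb P}0$. Apply (12) to $h$ and $\hat h$, and let first $n\to\infty$ and then $t\downarrow0$. This gives

$$h(0)-\hat h(0)\xrightarrow{\mathbb P}0,\qquad h'(0)-\hat h'(0)\xrightarrow{\mathbb P}0.$$

The variables $1/h(0)$, $1/\hat h(0)$, $h'(0)$ and $\hat h'(0)$ are all $O_{\mathbb P}(1)$. Both claims now follow from (6). ∎

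## B ADMISSIBLE FEATURE MATRICES

Given $F$, the vector $g:=Fx$ is centered Gaussian with covariance $\Gamma:=F\Omega F^T$. Its entries are $\Gamma_{ij}=f_i^Tf_j+\theta(\gamma^Tf_i)(\gamma^Tf_j)$. Apply Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) to $f_i^Tf_j$, whose mean is $\mathbf 1_{i=j}\,n/(n+\theta)$, and the Gaussian tail bound to $\gamma^Tf_i$. A union bound gives

$$\delta:=\max_{i,j}|\Gamma_{ij}-\mathbf 1_{i=j}|=O_{\mathbb P}\Big(\sqrt{\frac{\log n}n}+\frac{\theta\log n}n\Big). \tag{13}$$

Fix $0<c<\min(1/2,1-\beta)$, and call $F$ *admissible* if $\delta\le k^{-c}/2$. By (13), this has probability tending to one. For admissible $F$, the variances of the $g_i$ lie in $[1/2,2]$, their pairwise correlations are at most $k^{-c}$ in absolute value, and $\|\Gamma\|\le1+k^{1-c}$.

**Lemma 7.** *Properties (P.0)–(P.2) hold, uniformly over admissible $F$.*

*Proof.* The properties are unaffected by changing $\Sigma$ by $o(1)$ in norm, so we take $\Sigma=\Sigma_\sigma$. The label has the fixed law of $\sigma_*(Z)$, so $\mathbb Ey^4\le C$. The density of each $g_i$ is at most twice that of $\mathcal N(0,2)$. Hence $\mathbb Ea_i^2\le C$, which proves (P.0).

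Fix $\varepsilon\in(0,1)$, and approximate $\sigma$ by a polynomial in $L^2(\mathcal N(0,2))$. By the density bound, there is a degree $d\ge1/c$, independent of $n$, $i$ and $F$, with the following property. If $P_i(g_i)$ is the orthogonal projection of $\sigma(g_i)$ onto polynomials in $g_i$ of degree at most $d$, then $r_i:=\sigma(g_i)-P_i(g_i)$ has $\|r_i\|_{L^2}\le\varepsilon$. Write

$$a=p+r,\qquad p_i:=P_i(g_i)+\nu\zeta_i,$$

and note that $\mathbb Ep_i^2\le\mathbb Ea_i^2\le C$. Bounding the operator norm by the largest absolute row sum and using (F.1), we get

$$\|\mathbb E[rr^T]\|\le\varepsilon^2\big(1+k\cdot k^{-c(d+1)}\big)\le2\varepsilon^2. \tag{14}$$

In the rest of the proof, only constants written $C_d$ depend on $\varepsilon$.

*Proof of (P.1).* Let $u=(u_0,w)$ satisfy $u^T(\Sigma+I)u\le A$. Write $u^Tz=U+V$, with $U:=u_0y+w^Tp$ and $V:=w^Tr$. By (14), $\mathbb EV^2\le2A\varepsilon^2$. The polynomial $w^Tp=u^Tz-u_0y-V$ is bounded in $L^2$, so (F.2) gives $\mathbb EU^4\le C_d$. Therefore

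$$\mathbb E\big((u^Tz)^2-L\big)_+\le\mathbb E(2U^2-L)_++2\,\mathbb EV^2\le\frac{4C_d}L+4A\varepsilon^2.$$

Let $L\to\infty$ and then $\varepsilon\to0$.

*Proof of (P.2).* Put $\tilde p:=(0,p)$ and $Y:=\tilde p^TN\tilde p$. By Cauchy–Schwarz,

$$\mathbb E|z^TNz-Y|\le\big(\mathbb E\|z-\tilde p\|^2\ \mathbb E\|z+\tilde p\|^2\big)^{1/2}\le C(\sqrt k+\varepsilon k).$$

The variable $Y$ is a polynomial in the Gaussian vector $(g,\zeta)$, so (F.3) gives

$$\operatorname{Var}Y\le4(1+k^{1-c})\sum_{i=1}^k\mathbb E\big[(P_i'(g_i)^2+\nu^2)\,(N\tilde p)_i^2\big].$$

By (F.1), $\mathbb EP_i'(g_i)^2\le Cd$. By Cauchy–Schwarz and (F.2), the $i$-th summand is then at most $C_d\,\mathbb E(N\tilde p)_i^2$. Since $\mathbb E\|N\tilde p\|^2\le Ck$, we get $\operatorname{Var}Y\le C_dk^{2-c}$. Finally $\operatorname{tr}(\Sigma N)=\mathbb E[z^TNz]$, so

$$\mathbb E|z^TNz-\operatorname{tr}(\Sigma N)|\le C(\sqrt k+\varepsilon k)+C_dk^{1-c/2}.$$

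Divide by $m$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

## C COVARIANCES AND CROSS-COVARIANCES OF ODD ACTIVATIONS

This appendix is used only for Theorems 2 and 3. The covariance approximation below is the one in Hu & Lu (2023) and [DD]. We derive it without derivatives of $\sigma$.

**Lemma 8.** *Let $\sigma$ be odd, with noise level $\nu$, and let $\beta<1/2$. Put $\mu_1:=\mathbb E[Z\sigma(Z)]$, $\mu_*^2:=\mathbb E\sigma(Z)^2+\nu^2-\mu_1^2$ and $\tilde\mu_1:=\mathbb E[Z\sigma_*(Z)]$. With $\eta$ as in (5),*

$$\big\|\mathbb E[aa^T]-\mu_1^2\Gamma-\mu_*^2I\big\|\xrightarrow{\mathbb P}0,\qquad\big\|\mathbb E[ay]-\mu_1\tilde\mu_1\eta\big\|\xrightarrow{\mathbb P}0.$$

*Proof.* We work with admissible $F$. Since $\beta<1/2$,

$$\delta=O_{\mathbb P}\big(\sqrt{\log n/n}\big),\qquad\|\Gamma\|\le(1+\theta)\|F\|^2=O_{\mathbb P}(n^\beta),\qquad\|\eta\|_\infty=O_{\mathbb P}(n^{-1/4}).$$

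These follow, in order, from (13), from $\|F\|=O_{\mathbb P}(1)$ (Vershynin, 2018, Corollary 7.3.3), and from the variance bound after (5).

Write $\sigma(g_i)=b_ig_i+r_i$, with $b_i:=\mathbb E[g_i\sigma(g_i)]/\Gamma_{ii}$. Because $\sigma$ is odd, $r_i$ is orthogonal to polynomials in $g_i$ of degree at most two. Both $b_i$ and $\mathbb E\sigma(g_i)^2$ are smooth functions of $\Gamma_{ii}$, as one sees by differentiating the Gaussian density. Hence, uniformly in $i$,

$$b_i=\mu_1+O(\delta),\qquad\mathbb Er_i^2+\nu^2=\mu_*^2+O(\delta).$$

By (F.1), $\mathbb E[r_ig_j]=0$ for all $i,j$, and $|\mathbb E[r_ir_j]|\le C\delta^3$ for $i\ne j$. With $D:=\operatorname{diag}(b_i)$, we obtain in operator norm

$$\mathbb E[aa^T]=D\Gamma D+\mathbb E[rr^T]+\nu^2I=\mu_1^2\Gamma+\mu_*^2I+O(\delta\|\Gamma\|+\delta+k\delta^3).$$

The error tends to zero in probability.

Next, $\eta_i$ is the covariance of $g_i$ with the standard normal argument of $\sigma_*$ in (3). So (F.1) gives $\mathbb E[a_iy]=b_i\tilde\mu_1\eta_i+O(|\eta_i|^3)$. The second norm in the lemma is therefore at most $C\sqrt k\,(\delta\|\eta\|_\infty+\|\eta\|_\infty^3)$, which also tends to zero in probability. ∎

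## D EXISTENCE OF THE LIMITS

Here $F$ is random, and $\Sigma\succeq0$ is a function of $F$ with $\|\Sigma-\Sigma_\sigma\|\xrightarrow{\mathbb P}0$. By the subsequence argument of Appendix A, Lemma 5 holds with its hypothesis and conclusion read in probability. Lemma 6 still holds because its constants are uniform over admissible $F$.

**Proof of Theorem 3.** By Theorem 1 we need only treat $\sigma$. It suffices to show that $h(t)$ converges in probability to a constant for each small $t>0$.

Indeed, the difference quotient in (12) then converges to a constant $\ell_t$. Since $K=O_{\mathbb P}(1)$, (12) forces $|\ell_t-\ell_{t'}|\le C(t+t')$. So $\ell_t$ has a limit as $t\downarrow0$, and by (12) again $h'(0)$ converges to it in probability. The same argument applies to $h(0)$, whose limit is positive because $1/h(0)=O_{\mathbb P}(1)$. Then (6) gives the theorem.

*Case (a).* Let $\Sigma$ be the second-moment matrix of $(y,\mu_1Fx+\mu_*\zeta)$, a choice justified by Lemma 8. It differs from $\operatorname{diag}(0,\mu_1^2FF^T+\mu_*^2I)$ by a matrix of rank at most three.

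By the theorem of Marchenko & Pastur (1967), the empirical spectral laws of $FF^T$ and $F^TF$ converge weakly in probability to deterministic laws that are not concentrated at zero. So the spectral law of $\Sigma$ has a deterministic limit $\pi$. By the intermediate value theorem, there is a constant $q\in[0,1]$ with

$$q=\Big(1+\big(\lim k/m\big)\int\frac{v\,\pi(dv)}{(t+q)v+\lambda}\Big)^{-1}.$$

The integrand is bounded and continuous, so (7) holds in probability. By Lemma 5, it remains to show that $\bar M_{00}$ converges. With $s:=t+q$, the Schur complement formula gives

$$\frac1{\bar M_{00}}=\lambda+s\,\mathbb Ey^2-s\tilde\mu_1^2\,\eta^T(\Gamma+\rho I)^{-1}\eta,\qquad\rho:=\frac{s\mu_*^2+\lambda}{s\mu_1^2}.$$

If $\mu_1=0$, the last term is absent and we are done. Otherwise put $Q:=\rho(F^TF+\rho I)^{-1}$. Then $0\preceq Q\preceq I$, and $\operatorname{tr}Q/n$ converges in probability to some $\chi\in(0,1)$.

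By orthogonal invariance, for a unit vector $u$ the variable $u^TQu$ has the law of $w^TQw/\|w\|^2$, with $w$ an independent standard Gaussian vector. Chebyshev's inequality and polarization give $u^TQv=\chi\,u^Tv+o_{\mathbb P}(1)$ for $u,v\in\{\gamma,\xi\}$.

Set $\hat F:=F\Omega^{1/2}$ and $\vartheta:=\theta/(1+\theta)$. We have $\hat F^T(\hat F\hat F^T+\rho I)^{-1}\hat F=I-\rho(\hat F^T\hat F+\rho I)^{-1}$ and $\Omega^{-1}=I-\vartheta\gamma\gamma^T$. These identities and the Sherman–Morrison formula yield

$$\eta^T(\Gamma+\rho I)^{-1}\eta=1-\frac{\xi^T(Q^{-1}-\vartheta\gamma\gamma^T)^{-1}\xi}{1+\theta\alpha^2}=1-\frac1{1+\theta\alpha^2}\Big(\chi+\frac{\vartheta\chi^2\alpha^2}{1-\vartheta\chi}\Big)+o_{\mathbb P}(1).$$

The right side converges under (a). Since $1/\bar M_{00}\ge\lambda$, so does $\bar M_{00}$.

*Case (b).* Take $\Sigma=\Sigma_\sigma$. The variational formula preceding (6) gives, for $\tau>0$,

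$$\frac1{h(\tau k/m)}=\lambda+\frac km\Big(\tau\,\mathbb Ey^2+\frac{\Phi(\tau,-2\tau)}k\Big).$$

So $h(\tau k/m)$ converges for each small $\tau$. Since $k/m$ has a positive limit and $|h'|\le K/\lambda$, $h(t)$ converges for each small $t$. ∎

**The example for Remark 4.** Let $\sigma$, $\hat\sigma$ and $\sigma_*$ all be the identity, without noise. Take $m=k=n$, $\theta=n^{1/4}$ and $\lambda=24$.

For even $n$, take $\xi=\gamma$, so that $x=\sqrt{1+\theta}\,y\gamma+x_\perp$ with $\operatorname{Cov}x_\perp\preceq I$. The vector $\omega=F\gamma/(\sqrt{1+\theta}\,\|F\gamma\|^2)$ has residual $-\omega^TFx_\perp$. Given $F$, its objective in (1) has mean at most $(\|F\|^2+\lambda)\|\omega\|^2=O_{\mathbb P}(1/\theta)$. Hence $\mathcal T_\sigma\xrightarrow{\mathbb P}0$ along even $n$.

For odd $n$, take $\xi\perp\gamma$ and put $v:=\frac1m\sum_iy_iFx_i$. Averaging over $F$ as well as the data, $\mathbb E\|v\|^2\le1+(n+\theta+2)/m\le3$ for large $n$. Dropping the term $\frac1m\sum_i(\omega^Ta_i)^2$ from (1) gives

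$$\mathcal T_\sigma\ge\frac1m\sum_iy_i^2-\frac{\|v\|^2}\lambda.$$

By Markov's inequality and the law of large numbers, $\liminf\mathbb P(\mathcal T_\sigma\ge1/2)\ge1/2$ along odd $n$. Thus $\mathcal T_\sigma$ has no limit in probability, although the standing assumptions of [DD] hold and the moments match exactly.
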